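# Sharp Fourier truncation rates for value-copying and bound-preserving padding on complex geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** To apply a Fourier neural operator (FNO) on a complex geometry, the method gFNO+ of Lu et al. [1] pads the data to a box by copying the value at the nearest point of the domain. We determine how far this step can be improved. We consider $C^2$ data on a piecewise smooth Lipschitz domain $D$ strictly inside a periodic box, and we measure the worst-case $L^2$ error, over the box, of truncating the padded data at frequency $K$. Nearest-neighbor padding has error of exact order $K^{-1/2}$, as does zero padding. For the best copying rule, which may depend on $K$, the order is decided by the topology of $D$. It is $K^{-1/2}$, $K^{-1}$ or $K^{-3/2}$ when the first nontrivial homotopy group is $\pi_0$, $\pi_1$ or $\pi_2$, respectively, and it is $(K\log K)^{-3/2}$ otherwise.

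The last rate is also optimal among all rules, including nonlinear and learned ones, that stay between the minimum and the maximum of the data. If these bounds may be exceeded by $\omega\le c_*(\log K)/K$, the optimal error is $(K\log K)^{-3/2}\exp(-\Theta(\sqrt{\omega K\log K}))$ up to constant factors. We prove corresponding results in $L^p$ for $1<p<\infty$. The results quantify what a Fourier layer discards; they are not lower bounds on the test error of a trained network.

## 1. Introduction

Neural operators are increasingly used as surrogates for partial differential equations on domains with holes, notches and corners. The FNO [2] is built on the Fourier transform of a periodic box, so a common way to use it on such a domain is to fill the rest of the box with artificial values. The choice of these values affects the whole spectrum of the data.

Lu et al. [1, §3.2.3] met this question in their comparison of DeepONet and FNO. They observed large errors with zero padding and suggested the jump at the boundary as the cause. Their remedy, gFNO+, gives each exterior point the value at the nearest point of the domain. This rule creates no new values. Permeabilities and concentrations stay positive, and pointwise relations between channels, such as an equation of state, remain true on the whole box.

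Without such constraints, the extension problem is well understood. Stein's operator [3] preserves Sobolev regularity, and Fourier extension approximates $H^s$ data at the rate $K^{-s}$ [4]. Smooth extensions enter the approximation theory of FNO in [5], and Fourier continuation is combined with FNO in [6]. The discretization error of FNO is bounded in terms of the regularity of its input in [7]. More recent work develops ambient-domain formulations [8] and learned extensions [9]; the latter paper also points to the high frequencies produced by zero padding. We are not aware of matching upper and lower bounds for extensions that respect the values or the bounds of the data.

In this paper, we obtain such bounds for $C^2$ data on piecewise smooth Lipschitz domains. The contributions are as follows.

- We show that nearest-neighbor padding and zero padding have worst-case truncation errors of the same order.
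- We find the optimal order among copying rules. It depends on the domain only through the degree of its first nontrivial homotopy group.
- We find the optimal order among all bound-preserving rules. It contains a logarithmic gain that no rule independent of $K$ can attain.
- We determine, up to constants in the exponent, how much accuracy a small violation of the bounds can buy.

Several ingredients are borrowed. Retractions with singularities go back to Federer and Fleming [10] and Hardt and Lin [11], and the device of averaging over translations comes from the same works. Detaille [12, Lemmas 2.2 and 2.3] shows that a closed manifold admits such a retraction with a singular set of codimension $\ell$ exactly when it is $(\ell-2)$-connected. Our Lemma S4 adapts that construction. Our topological lower bound is quantitative and applies to arbitrary measurable maps. The boundary construction uses the Fourier transform of the Kaiser window [13]. The matching lower bound uses polynomials of logarithmic degree, as in stable extrapolation [14].

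Section 2 sets up the problem and relates it to FNO. Section 3 states the theorems, Section 4 applies them to the geometries of [1], and Section 5 gives a summary. The proofs of the theorems are in the Appendix.

## 2. Padding on a complex geometry

### 2.1. Problem setup

Let $d\ge2$. We write $\tilde D=(-\pi,\pi)^d$ for the box and $\mathbb T^d$ for the corresponding torus. The domain $D\subset\tilde D$ is compact and is the closure of a nonempty open set with Lipschitz boundary. It need not be connected. Unlike [1], which takes the smallest box, we leave a margin around $D$. Without a margin, the data themselves may jump when opposite faces are identified.

Let $\varphi$ be the signed distance to $\partial D$ on $\mathbb T^d$, negative inside $D$. We assume throughout that $D$ is *piecewise smooth*, in the following sense. There is a closed, possibly empty set $\Sigma\subset\partial D$ with

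$$|\{x:\operatorname{dist}(x,\Sigma)<t\}|\le Ct^2\qquad(t>0),$$

such that, for some $c_0>0$, the function $\varphi$ is $C^2$ with bounded second derivatives on

$$\{x:|\varphi(x)|<c_0\min(1,\operatorname{dist}(x,\Sigma))\}.\tag{2.1}$$

This covers smooth domains, polygons and Lipschitz polyhedra, with $\Sigma$ the set of corners and edges.

The data class is

$$\mathcal V=\{V|_D:\ V\in C^2(\mathbb T^d),\ |V|,|\nabla V|,|\nabla^2V|\le1\}.$$

Fix $1<p<\infty$. For a function $f$ on $\mathbb T^d$, let

$$E_K(f)=\inf_T\|f-T\|_{L^p(\mathbb T^d)},$$

where $T$ ranges over trigonometric polynomials of degree at most $K$, that is, with frequencies $|k|_\infty\le K$. For $p=2$, this is the norm of the discarded part of the Fourier series.

Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $D$ and $p$. All estimates are for sufficiently large $K$.

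### 2.2. Padding rules

A *padding rule* $\mathcal P$ assigns to each $v\in\mathcal V$ a bounded measurable function $\tilde v=\mathcal Pv$ on $\mathbb T^d$ that equals $v$ on $D$. It may be nonlinear or discontinuous, and it may depend on $K$. Its error is

$$e_K(\mathcal P)=\sup_{v\in\mathcal V}E_K(\mathcal Pv).$$

**Copying rules.** These have the form $\tilde v=v\circ r$, where $r:\mathbb T^d\to D$ is measurable and $r(x)=x$ on $D$. They commute with every pointwise transformation of the data. The rule of gFNO+ takes $r(x)$ to be a Euclidean nearest point of $D$ to $x\in\tilde D$.

**Rules with overshoot at most $\omega$.** These satisfy

$$\min_Dv-\omega\le\tilde v\le\max_Dv+\omega\qquad\text{for all }v\in\mathcal V.$$

When $\omega=0$, we call the rule *bound-preserving*. Examples are copying rules, weighted averages of data values, harmonic extension, and any learned extension followed by clipping to the bounds of the data.

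With no constraint, the choice $\tilde v=V$ gives $e_K\le CK^{-2}$.

### 2.3. Truncation error and FNO

In this subsection $p=2$. A model whose outputs are trigonometric polynomials of degree at most $K$ has error at least $E_K(\tilde u)$ on a padded target $\tilde u$, whatever its size. However, gFNO+ masks its loss, so that only errors inside $D$ are counted. The next statement shows that $E_K$ also governs the worst-case effect of mode truncation inside $D$. Let $\Pi_K$ be the projection onto the frequencies $|k|_\infty\le K$.

**Proposition 2.1.** *(a) Let $R$ range over Fourier multipliers with $|R(k)|\le1$. For $f\in L^2(\mathbb T^d)$,*

$$\Big(\frac{|D|}{|\tilde D|}\Big)^{1/2}E_K(f)\le\sup_R\|Rf-R\Pi_Kf\|_{L^2(D)}\le E_K(f).$$

*(b) Fix a network with finitely many layers $z_{l+1}=\sigma(W_lz_l+b_l+m_l*z_l)$. Here $W_l,b_l$ are constant, the $m_l$ are matrices of finite measures, and $\sigma$ is smooth and Lipschitz. If $z_0$ is bounded and $E_K(z_0)=O(K^{-s})$ with $s>0$, then truncating all convolutions at frequency $K$ changes the output by $O(K^{-s})$ in $L^2$.*

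*Proof.* In (a), the upper bound follows from Parseval's identity. For the lower bound, let $R$ be translation by a uniformly random vector. The mean of the squared error on $D$ is then $|D|E_K(f)^2/|\tilde D|$.

In (b), the assumption says that $z_0\in B^s_{2,\infty}\cap L^\infty$. This space is preserved by convolution with finite measures and by composition with smooth functions [15, Theorem 2.87]. Hence $E_K(z_l)=O(K^{-s})$ for every $l$. The states $z_l'$ of the truncated network satisfy $\|z_{l+1}-z'_{l+1}\|_2\le C(\|z_l-z_l'\|_2+E_K(z_l))$, with $C$ depending on the network. ∎

## 3. Theoretical comparison

The assumptions of Section 2.1 are in force, and we put

$$\eta=\frac1{K\log K}.$$

### 3.1. Zero padding and nearest-neighbor padding

**Theorem 3.1.** *Both zero padding and nearest-neighbor padding have $e_K\asymp K^{-1/p}$.*

The proof is in Section S2. Nearest-neighbor padding removes the jump at $\partial D$, but it jumps where opposite faces of the box are identified. For a polygon, it also jumps along the bisector of each re-entrant corner.

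### 3.2. Optimal copying rules

Let $j=j(D)$ be the least integer $j\ge0$ for which some continuous map $S^j\to D$ is not homotopic to a constant. Thus $j=0$ means that $D$ is disconnected, and $j=1$ means that it is connected but not simply connected. If there is no such integer, set $j=\infty$ and $K^{-\infty}=0$.

**Theorem 3.2.** *We have*

$$\inf_{\mathcal P\ \mathrm{copying}}e_K(\mathcal P)\asymp K^{-(j+1)/p}+(K\log K)^{-1-1/p}.$$

The first term comes from singularities that the topology forces on $r$. Its lower bound already holds for linear data. The second term comes from the boundary, where $r$ must turn back into $D$.

### 3.3. Accuracy versus overshoot

Averaging two data values removes the topological term. The boundary term can be reduced only by leaving the bounds of the data.

**Theorem 3.3.** *There is $c_*>0$ such that, uniformly for $0\le\omega\le c_*(\log K)/K$,*

$$c\,\eta^{1+1/p}e^{-C\sqrt{\omega/\eta}}\le\inf_{\mathcal P}e_K(\mathcal P)\le C\,\eta^{1+1/p}e^{-c\sqrt{\omega/\eta}},$$

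*where the infimum is over all rules with overshoot at most $\omega$. For $\omega=0$, the upper bound is attained by a linear rule whose value at each point is a convex combination of two data values.*

There are therefore two thresholds. An overshoot $O(1/(K\log K))$ changes the optimal error by only a constant factor. An overshoot of order $(\log K)/K$ is necessary and sufficient to gain a positive power of $K$.

### 3.4. Rules that do not depend on the resolution

**Theorem 3.4.** *There is a copying rule, independent of $K$, with*

$$e_K=O\big(K^{-(j+1)/p}+K^{-1-1/p}\big),$$

*and a linear bound-preserving rule, independent of $K$, with $e_K=O(K^{-1-1/p})$. In neither class can a rule independent of $K$ achieve the corresponding estimate with $o$ in place of $O$.*

The lower bounds in Theorems 3.2–3.4 are proved in Section S3 and the upper bounds in Section S4. Table 1 collects the case $p=2$.

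| Rule | $j=0$ | $j=1$ | $j=2$ | $j\ge3$ |
|---|---|---|---|---|
| Zero or nearest neighbor | $K^{-1/2}$ | $K^{-1/2}$ | $K^{-1/2}$ | $K^{-1/2}$ |
| Best fixed copying | $K^{-1/2}$ | $K^{-1}$ | $K^{-3/2}$ | $K^{-3/2}$ |
| Best copying | $K^{-1/2}$ | $K^{-1}$ | $K^{-3/2}$ | $\eta^{3/2}$ |
| Best fixed bound-preserving | $K^{-3/2}$ | $K^{-3/2}$ | $K^{-3/2}$ | $K^{-3/2}$ |
| Best bound-preserving | $\eta^{3/2}$ | $\eta^{3/2}$ | $\eta^{3/2}$ | $\eta^{3/2}$ |

**Table 1: Worst-case $L^2$ truncation error.** "Fixed" means independent of $K$. Those rows are sharp in the sense of Theorem 3.4.

## 4. Darcy geometries

We apply the theorems with $p=2$ to the domains of [1, §5.2], each placed strictly inside a box.

### 4.1. A pentagram with a hole

**Problem setup.** The domain is connected and has one hole, so $j=1$.

**Results.** A better copying rule improves the rate of nearest-neighbor padding from $K^{-1/2}$ to $K^{-1}$, and no copying rule goes further. Averaging two values gives $(K\log K)^{-3/2}$.

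### 4.2. A triangle, with or without a notch

**Problem setup.** We take the notch to be polygonal and of positive width. Both domains are contractible, so $j=\infty$.

**Results.** A fixed copying rule achieves $K^{-3/2}$, which triples the exponent of nearest-neighbor padding. A copying rule adapted to $K$ achieves $(K\log K)^{-3/2}$, which is optimal among all bound-preserving rules.

The boundary obstruction also applies to an individual pressure field. On a polygon, let $-\Delta h=1$ with zero boundary values. Then $h\ge0$, and $h$ is smooth up to the interior of each edge, where its normal derivative is nonzero by Hopf's lemma. Proposition S3, applied to $-h$, shows that uniformly bounded nonnegative paddings of $h$ have truncation error at least $c(K\log K)^{-3/2}$, with $c$ depending on the uniform bound.

## 5. Summary

For $C^2$ data on piecewise smooth Lipschitz domains, we have determined how far the padding step of gFNO+ can be improved while keeping either the values or the bounds of the data. Topology limits copying rules. The boundary limits every bound-preserving rule to the rate $(K\log K)^{-3/2}$ in $L^2$, and gaining a further power of $K$ costs an overshoot of order $(\log K)/K$.

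The results are asymptotic, and their constants depend on the geometry. In particular, they do not rank the test errors reported in [1]. A trained FNO also has pointwise paths, which can carry frequencies that its Fourier paths discard. How much of the improvement appears in training at practical resolutions remains to be tested.

## References

[1] L. Lu, X. Meng, S. Cai, Z. Mao, S. Goswami, Z. Zhang, G. E. Karniadakis, A comprehensive and fair comparison of two neural operators (with practical extensions) based on FAIR data, arXiv:2111.05512.

[2] Z. Li et al., Fourier neural operator for parametric partial differential equations, ICLR, 2021.

[3] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[4] B. Adcock, D. Huybrechs, On the resolution power of Fourier extensions for oscillatory functions, arXiv:1105.3426.

[5] N. Kovachki, S. Lanthaler, S. Mishra, On universal approximation and error bounds for Fourier neural operators, arXiv:2107.07562.

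[6] FC-PINO: High precision physics-informed neural operators via Fourier continuation, arXiv:2211.15960.

[7] S. Lanthaler, A. M. Stuart, M. Trautner, Discretization error of Fourier neural operators, arXiv:2405.02221.

[8] R. Nuca, G. Testa, L. Galimberti, M. Parsani, ADEx-FNO: A unified ambient-domain framework for Fourier neural operators on varying geometries, arXiv:2608.08608.

[9] S. Mousavi, S. Mishra, L. De Lorenzis, Imposing boundary conditions on neural operators via learned function extensions, arXiv:2602.04923.

[10] H. Federer, W. H. Fleming, Normal and integral currents, Ann. of Math. 72 (1960).

[11] R. Hardt, F.-H. Lin, Mappings minimizing the $L^p$ norm of the gradient, Comm. Pure Appl. Math. 40 (1987).

[12] A. Detaille, An improved dense class in Sobolev spaces to manifolds, arXiv:2402.17373.

[13] J. F. Kaiser, R. W. Schafer, On the use of the $I_0$-sinh window for spectrum analysis, IEEE Trans. Acoust. Speech Signal Process. 28 (1980).

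[14] L. Demanet, A. Townsend, Stable extrapolation of analytic functions, Found. Comput. Math. 19 (2019).

[15] H. Bahouri, J.-Y. Chemin, R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.

[16] R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[17] S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer, 1975.

# Appendix

## S1. Preliminaries

We use four classical facts from approximation theory [16, 17].

**(A1) Jackson's inequalities.** We have $E_K(f)\le C\sup_{|y|\le1/K}\|f(\cdot+y)-f\|_p$, and $E_K(f)\le CK^{-i}\|\nabla^if\|_p$ for $i=1,2$.

**(A2) De la Vallée Poussin means and Bernstein's inequality.** For bounded $f$, there is a trigonometric polynomial $S_Kf$ of degree at most $2K$ with

$$\|f-S_Kf\|_p\le CE_K(f),\qquad\|\partial_i^nS_Kf\|_\infty\le C(2K)^n\|f\|_\infty\quad(n\ge0).$$

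The constant is independent of $n$.

**(A3) The inverse theorem.** For $0<|y|\le1$,

$$\|f(\cdot+y)-2f+f(\cdot-y)\|_p\le C|y|^2\sum_{0\le n\le1/|y|}(n+1)E_n(f).$$

**(A4) The inequalities of Nikol'skii and Chebyshev.** If $P$ is an algebraic polynomial of degree at most $n$, where $n\ge1$, then for $t\ge0$ and $\ell>0$,

$$|P(t)|\le e^{2n\sqrt{t/\ell}}\|P\|_{L^\infty(-\ell,0)}\le Ce^{2n\sqrt{t/\ell}}(n^2/\ell)^{1/p}\|P\|_{L^p(-\ell,0)}.$$

For a nonempty closed set $Y\subset\mathbb T^d$, let $\Delta_Y$ be a regularized distance [3, Chapter VI]. It is smooth off $Y$ and satisfies

$$\operatorname{dist}(\cdot,Y)\le\Delta_Y\le C\operatorname{dist}(\cdot,Y),\qquad|\nabla^i\Delta_Y|\le C\operatorname{dist}(\cdot,Y)^{1-i}\quad(i=1,2).$$

Since $\partial D$ is Lipschitz,

$$|\{|\varphi|<t\}|\le Ct.\tag{S.1}$$

Note also that a fixed positive multiple of each coordinate function $x_i|_D$ belongs to $\mathcal V$.

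**Lemma S1 (inward flow).** *There are $t_0>0$ and a smooth flow $\Phi_s$ on $\mathbb T^d$ such that $U=\{\varphi<t_0\}$ has closure in $\tilde D$ and*

$$\varphi(\Phi_sx)\le\max(\varphi(x)-s,-t_0)\qquad(x\in U,\ s\ge0).\tag{S.2}$$

*The inclusions $\operatorname{int}D\subset D\subset U$ are homotopy equivalences.*

*Proof.* In a Lipschitz chart, each boundary point is the vertex of an interior cone with a fixed axis $\nu$ and fixed aperture, and of the opposite exterior cone. Let $x\notin\partial D$ be a nearby point at which $\varphi$ is differentiable, and let $y$ be its nearest boundary point. The open ball $B(x,|x-y|)$ misses the cone at $y$ on the other side of $\partial D$. Since $\nabla\varphi(x)=(x-y)/\varphi(x)$, this gives $\nu\cdot\nabla\varphi(x)\le-c$.

A partition of unity and a rescaling yield a smooth field $X$ with $X\cdot\nabla\varphi\le-1$ almost everywhere on $\{|\varphi|<2t_0\}$, for small $t_0$. Mollifying $\varphi$ and passing to the limit shows that $\varphi$ decreases at rate at least one along every trajectory of $X$ in this set. This proves (S.2).

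For $s\ge0$, the flow preserves each of the three sets, and $\Phi_{t_0}(U)\subset\operatorname{int}D$. The last assertion follows. ∎

## S2. Proof of Theorem 3.1

**Upper bounds.** A nearest point $r(x)$ is a subgradient at $x$ of the convex function

$$x\mapsto\max_{y\in D}\big(x\cdot y-|y|^2/2\big)$$

on $\mathbb R^d$. Hence $r$ has bounded variation on $\tilde D$, and its periodic extension has bounded variation on $\mathbb T^d$. As $r$ is bounded, $\|r(\cdot+y)-r\|_p\le C|y|^{1/p}$. Every $v\in\mathcal V$ is 1-Lipschitz, so (A1) gives $e_K\le CK^{-1/p}$. For zero padding, the same translation estimate for $\tilde v$ follows from (S.1).

**Lower bounds.** Let $f$ be bounded and let $\nu$ be a unit vector. Suppose that, for all small $h$,

$$|f(x+h\nu)-f(x)|\ge c_1\quad\text{on a set of measure at least }ch.\tag{S.3}$$

Put $T=S_Kf$ and take $h=c_2/K$. By (A2), $|T(x+h\nu)-T(x)|\le c_1/2$ if $c_2$ is small. On the set in (S.3), we then have

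$$|f-T|(x)+|f-T|(x+h\nu)\ge c_1/2.$$

Therefore $E_K(f)\ge cK^{-1/p}$.

For zero padding, take $v=1$ and let $\nu$ be transverse to a smooth piece of $\partial D$.

For nearest-neighbor padding, choose a ball $B(y,2a)\subset D$. Subgradients are monotone, so $r_1$ is nondecreasing along every line in the first coordinate direction. If such a line meets $B(y,a)$, then $r_1=x_1$ at its two points with $x_1=y_1\pm a$. On these lines, $r_1\le y_1-a$ near the left face of the box and $r_1\ge y_1+a$ near the right face. The faces are identified, so $r_1$ satisfies (S.3). ∎

## S3. Proof of the lower bounds in Theorems 3.2–3.4

### S3.1. The topological obstruction

**Proposition S2.** *If $j<\infty$, every measurable $r:\mathbb T^d\to D$ that is the identity on $D$ satisfies*

$$\max_iE_K(r_i)\ge cK^{-(j+1)/p}.$$

*Proof.* By Lemma S1, there is a smooth map $\gamma:S^j\to\operatorname{int}D$ that is not null-homotopic in $U$. Extend it to a Lipschitz map from the closed unit ball $B\subset\mathbb R^{j+1}$ into the convex set $\tilde D$.

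Choose $0<\epsilon<t_0$ so that the $2\epsilon$-neighborhood of $\gamma(S^j)$ lies in $D$ and the $\epsilon$-neighborhood of $\gamma(B)$ lies in $\tilde D$. Let $0\le\chi\le1$ be a Lipschitz function that vanishes off $D$ and equals one within distance $\epsilon$ of $\gamma(S^j)$. These choices do not depend on $r$ or $K$.

Put $T=S_Kr$, componentwise, and define on $\tilde D$

$$g(x)=\operatorname{dist}(T(x),D)+\chi(x)|T(x)-x|,$$

with Euclidean distances. Then $g\le2|T-r|$, and $g$ is $CK$-Lipschitz by (A2).

For every $a\in\mathbb R^d$ with $|a|<\epsilon$, there is $y_a\in B$ with $g(\gamma(y_a)+a)\ge\epsilon$. Otherwise, $y\mapsto T(\gamma(y)+a)$ would map $B$ into $U$, and its restriction to $S^j$ would be within $2\epsilon$ of $\gamma$. A straight-line homotopy would then show that $\gamma|_{S^j}$ is null-homotopic in $U$.

Consequently, $g(\gamma(y)+a)\ge\epsilon/2$ for all $y\in B$ with $|y-y_a|\le c/K$. These points have measure at least $cK^{-j-1}$. Integrating over $a$ gives

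$$cK^{-j-1}\le\int_B\int_{|a|<\epsilon}g(\gamma(y)+a)^p\,da\,dy\le C\|g\|_p^p\le C\max_iE_K(r_i)^p.\qquad∎$$

### S3.2. The boundary obstruction

**Proposition S3.** *Let $y_0\in\partial D\setminus\Sigma$. Suppose that, near $y_0$, a function $v$ on $D$ agrees with some $V\in C^2(\mathbb T^d)$ that vanishes on $\partial D$ near $y_0$ and has positive outward normal derivative at $y_0$. Let $\tilde v$ be a measurable extension of $v$ with $|\tilde v|\le B_0$ and $\tilde v\le\omega$. With constants that may also depend on $V$, $y_0$ and $B_0$:*

*(a) If $0\le\omega\le c_*(\log K)/K$, then $E_K(\tilde v)\ge c\,\eta^{1+1/p}e^{-C\sqrt{\omega/\eta}}$.*

*(b) If $\omega=0$ and $\tilde v$ is independent of $K$, then $\limsup_{K\to\infty}K^{1+1/p}E_K(\tilde v)>0$.*

*Proof.* Choose a signed coordinate vector $\nu$ with $\nu\cdot\nabla\varphi(y_0)>0$. Then also $\nu\cdot\nabla V(y_0)>0$. Put $g=V-\tilde v$. There are constants $t_1,c_1>0$ and a boundary patch $\Gamma$, which is a graph over an open subset of $\nu^\perp$, such that for $y\in\Gamma$,

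$$g(y+t\nu)=0\quad(-t_1\le t\le0),\qquad g(y+t\nu)\ge c_1t-\omega\quad(0<t\le t_1).\tag{S.4}$$

By (A1), $E_K(g)\le C\varepsilon$, where $\varepsilon=E_K(\tilde v)+K^{-2}$.

(a) Let $T=S_Kg$. By Fubini's theorem, on one of the segments in (S.4) we have $\|g-T\|_{L^p(-t_1,t_1)}\le C\varepsilon$. We regard $g$ and $T$ as functions of $t$ on this segment. Set

$$n=\lceil2\log K\rceil,\qquad\ell=\frac n{2e^2K},$$

so that $\ell/n^2\asymp\eta$. Let $P$ be the Taylor polynomial of $T$ at zero of degree $n-1$. By (A2),

$$\|T-P\|_{L^\infty(-\ell,\ell)}\le C\frac{(2K\ell)^n}{n!}\le Ce^{-n}\le CK^{-2}.$$

Thus $\|g-P\|_{L^p(-\ell,\ell)}\le C\varepsilon$. Since $g$ vanishes on $(-\ell,0)$, (A4) gives

$$|P(t)|\le C\varepsilon\,\eta^{-1/p}e^{C\sqrt{t/\eta}}\qquad(t\ge0).$$

If $c_*$ is small, the interval $I=[\omega/c_1+\eta,\ \omega/c_1+2\eta]$ lies in $(0,\ell)$. On $I$ we have $g\ge c_1\eta$. Hence

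$$c_1\eta^{1+1/p}\le\|g-P\|_{L^p(I)}+\|P\|_{L^p(I)}\le C\big(E_K(\tilde v)+K^{-2}\big)e^{C\sqrt{\omega/\eta}}.$$

The constants here do not depend on $c_*$, and $\sqrt{\omega/\eta}\le\sqrt{c_*}\log K$. Decrease $c_*$ until $C\sqrt{c_*}<1-1/p$. The term containing $K^{-2}$ is then $o(\eta^{1+1/p})$ and can be absorbed on the left.

(b) For small $h$ and $-h<t<0$, (S.4) shows that the second difference of $g$ with step $h\nu$ at $y+t\nu$ is at least $c_1(t+h)$. Its $L^p$ norm is therefore at least $ch^{1+1/p}$.

Suppose that $E_K(\tilde v)=o(K^{-1-1/p})$. Since $1+1/p<2$, the same holds for $E_K(g)$, and (A3) bounds that norm by $o(h^{1+1/p})$. This is a contradiction. ∎

To apply Proposition S3 to $\mathcal V$, take $V=c\chi\varphi$. Here $\chi\ge0$ is a smooth cutoff, supported in the set (2.1) and equal to one near a point $y_0\in\partial D\setminus\Sigma$. For small $c$, the restriction $v=V|_D$ lies in $\mathcal V$ and has maximum zero. A rule with overshoot at most $\omega\le1$ gives $\tilde v\le\omega$ and $|\tilde v|\le2$.

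Part (a) now proves the lower bound in Theorem 3.3. Copying rules are bound-preserving, so part (a) and Proposition S2 prove the lower bound in Theorem 3.2. Part (b) and Proposition S2 prove the last assertion of Theorem 3.4.

## S4. Proof of the upper bounds in Theorems 3.2–3.4

All the constructions move an exterior point along the inward flow for a suitable time and read off the data there. For copying rules, we first need to bring distant points into $U$.

### S4.1. A singular retraction

For a closed set $Z$, write $\zeta(x)=\min(1,\operatorname{dist}(x,Z))$. If $Z$ is empty, put $\zeta=\Delta_Z=1$.

**Lemma S4.** *There are a closed set $Z\subset\mathbb T^d\setminus D$ and a smooth map $\rho:\mathbb T^d\setminus Z\to U$, equal to the identity near $D$, such that*

$$|\{\zeta<t\}|\le Ct^{j+1}\quad(0<t<1),\qquad|\nabla^i\rho|\le C\zeta^{-i}\quad(i=1,2).$$

*If $j\ge d$, then $Z$ is empty.*

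*Proof.* We follow the skeleton construction described in [12, Lemma 2.3]. Divide $\mathbb T^d$ into cubes so small that the union $N$ of the closed cubes meeting $\{\varphi\le t_0/2\}$ lies in $U$. Let $\rho_0$ be the identity on $N$. We extend it over the remaining cells in order of increasing dimension, sending the remaining vertices to any point of $U$.

On a cell of dimension $1\le m\le j$, the boundary map is null-homotopic in $U$, so it has a continuous extension into $U$. It also has a Lipschitz one. To obtain it, subtract any Lipschitz extension into $\mathbb R^d$, approximate the difference uniformly by a smooth function vanishing near the boundary of the cell, and use that $U$ is open.

On a cell $Q$ of dimension $m>j$ with center $x_Q$, put

$$\rho_0(x_Q+\lambda(y-x_Q))=\rho_0(y)\qquad(y\in\partial Q\setminus Z,\ 0<\lambda\le1).$$

Add to $Z$ the point $x_Q$ and the cone from $x_Q$ over $Z\cap\partial Q$. By induction, $Z\cap Q$ lies in finitely many affine planes of dimension $m-j-1$. This gives the measure estimate.

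In passing from $y$ to $x_Q+\lambda(y-x_Q)$, the local Lipschitz constant is multiplied by at most $C/\lambda$. The distance from the new point to $Z\cap Q$ is at most $C\lambda\min(1,\operatorname{dist}(y,Z\cap\partial Q))$. A second induction therefore gives $|\nabla\rho_0|\le C/\zeta$. Radial extension adds no new values, so the image of $\rho_0$ lies in a compact subset of $U$.

Finally, let $\vartheta$ be an even mollifier supported in the unit ball, and set

$$\rho(x)=\int\rho_0(x-\epsilon\Delta_Z(x)y)\,\vartheta(y)\,dy.$$

For a small fixed $\epsilon$, we have $|\rho-\rho_0|\le C\epsilon$, so $\rho$ takes values in $U$. Evenness gives $\rho(x)=x$ near $D$. Changing variables and differentiating the kernel gives the derivative bounds. ∎

### S4.2. Reduction to the choice of a flow time

For each $v\in\mathcal V$, fix an extension $V$ as in the definition of $\mathcal V$. We use one of two functions $G(x,s)$.

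**Copying.** Choose $M>1$ so that $\rho$ is the identity on $\{\varphi\le t_0/M\}$, and put

$$G(x,s)=V(\Phi_{Ms}\rho(x)),\qquad\kappa=K^{-(j+1)/p}.$$

If $s\ge\max(\varphi(x),0)$, then $\Phi_{Ms}\rho(x)\in D$ by (S.2). Indeed, either $\rho(x)=x$ or $Ms>t_0$.

**Averaging.** Fix $x_0\in D$ and $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $D$. Put

$$G(x,s)=\chi(x)V(\Phi_sx)+(1-\chi(x))v(x_0),\qquad Z=\emptyset,\qquad\kappa=0.$$

If $x\in U$ and $s\ge\max(\varphi(x)-\omega,0)$, then $\Phi_sx$ is within distance $\omega$ of $D$. Since $V$ is 1-Lipschitz, $G(x,s)$ lies in $[\min v-\omega,\max v+\omega]$. This also holds for $x\notin U$.

In both cases $G(x,0)=v(x)$ on $D$, and for $s$ in a fixed bounded interval,

$$|\nabla_x^i\partial_s^lG|\le C\zeta^{-i}\qquad(i+l\le2).\tag{S.5}$$

Given a measurable function $a$ with

$$\max(\varphi-\omega,0)\le a\le C,\tag{S.6}$$

define $\tilde v=v$ on $D$ and $\tilde v(x)=G(x,a(x))$ off $D$. On the null set $Z$, copy the value at any fixed point of $D$.

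With $\omega=0$, the first choice of $G$ gives a copying rule. The second gives a rule with overshoot at most $\omega$, which for $\omega=0$ is a linear two-point average of values of $v$. In either case,

$$E_K(\tilde v)\le E_K(G(\cdot,a))+C\|a\|_{L^p(D)}.\tag{S.7}$$

**Lemma S5.** *Let $b$ be smooth, with $0\le b\le C$ and $|\nabla b|\le C$. Then $W_0=G(\cdot,b)$ and $W_1=\partial_sG(\cdot,b)$ satisfy*

$$E_K(W_0)\le C\big(\kappa+K^{-2}\log K+K^{-2}\|\nabla^2b\|_p\big),\qquad E_K(W_1)\le C\big(\kappa+K^{-1}\log K\big).$$

*Proof.* By (S.5), both functions are bounded and have gradient at most $C/\zeta$. Moreover, $|\nabla^2W_0|\le C(\zeta^{-2}+|\nabla^2b|)$. If $Z$ is empty, apply (A1).

Otherwise, multiply by a cutoff that vanishes for $\zeta\le1/K$, equals one for $\zeta\ge2/K$, and has $i$th derivatives bounded by $CK^i$. This changes each function by at most $C\kappa$ in $L^p$ and preserves the derivative bounds. Summing over dyadic values of $\zeta$ gives

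$$\int_{\zeta\ge1/K}\zeta^{-ip}\le C\big(K^{ip-j-1}+\log K\big)\qquad(i=1,2).$$

Now apply (A1), with $i=2$ for $W_0$ and $i=1$ for $W_1$. ∎

### S4.3. Rules independent of $K$

Let $0\le\beta\le1$ be smooth, equal to zero on $(-\infty,1/4]$ and to one on $[1/2,\infty)$. For $0<\delta\le1$, put

$$b_\delta=\Delta_D\,\beta(\Delta_D/\delta).$$

This function is smooth and vanishes where $\varphi\le c\delta$. It has bounded gradient, and $b_\delta\ge\varphi$ where $\varphi\ge\delta/2$. Its Hessian is at most $C/\varphi$ off $D$, so (S.1) and $p>1$ give

$$\|\nabla^2b_\delta\|_p\le C\delta^{-1+1/p}.\tag{S.8}$$

Take $\omega=0$ and $a=\Delta_D$. This function vanishes on $D$ and satisfies (S.6). It differs from $b_{1/K}$ by at most $1/K$, and only where $0<\varphi<1/K$. Hence

$$\|G(\cdot,a)-G(\cdot,b_{1/K})\|_p\le CK^{-1-1/p}.$$

Lemma S5, (S.7) and (S.8) give $E_K(\tilde v)\le C(\kappa+K^{-1-1/p})$. This completes the proof of Theorem 3.4. ∎

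### S4.4. An entire boundary profile

To gain the logarithm, the flow time must switch on over a distance $\eta$, which is shorter than the smallest retained wavelength. Set

$$\theta=\tfrac1{16}\min\big(\tfrac1p,1-\tfrac1p\big),\qquad\Lambda=\theta\log K,\qquad\tau=(2d+8)\frac{\log K}K.$$

Note that $\tau/\Lambda^2\asymp\eta$.

**Lemma S6.** *For $0\le\omega\le(\log K)/K$, there is an entire function $F$ that increases on the real line from $0$ to a limit $\delta$ and has the following properties:*

1. $\tau K^\theta\le\delta\le K^{-1+5\theta}$.
2. $F(t)\ge\min(t-\omega,\delta/2)$ *for all real $t$.*
3. $F(t)\le C\eta\,e^{-c\sqrt{\omega/\eta}}(1+|t|/\eta)^{-1}$ *for $t\le2\eta$.*
4. $|F(t)|\le K$ *for complex $t$ with $|\operatorname{Im}t|\le2\tau$.*

*Proof.* Consider the entire function

$$H(\xi)=\frac{\sinh\sqrt\xi}{\sqrt\xi}=\int_0^1\cosh(s\sqrt\xi)\,ds.$$

It satisfies $|H(\xi)|\le e^{|\operatorname{Re}\sqrt\xi|}$. For $\xi\ge0$, it is increasing and at least $\max(1,\frac14e^{\sqrt\xi/2})$. For $\xi<0$, we have $|H(\xi)|\le\min(1,|\xi|^{-1/2})$. Writing $u=t/\tau$, define

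$$q(t)=H\big(\Lambda^2u(2-u)\big)^4,\qquad F(t)=\frac1{q(\omega)}\int_{-\infty}^tq(s)\,ds.$$

On the real line, $q$ is nonnegative, symmetric about $\tau$, and increasing on $[0,\tau]$. The bounds on $H$ give

$$q(t)\le C(1+|t|/\eta)^{-2}\qquad(t\le2\eta).\tag{S.9}$$

Thus $q$ is integrable, and $F$ extends to an entire function. Since $\omega\le\tau/8$, the same bounds give

$$\max\big(1,\,ce^{c\sqrt{\omega/\eta}}\big)\le q(\omega)\le e^{2\Lambda}.\tag{S.10}$$

Property 3 follows from (S.9) and (S.10).

Using the interval $[\tau/2,3\tau/2]$ for the lower bound, we have for large $K$

$$\tau e^{3\Lambda}\le\tau H(3\Lambda^2/4)^4\le\int_{\mathbb R}q\le2\tau e^{4\Lambda}+C\eta.$$

Together with (S.10), this proves property 1.

For property 2, observe that $F\ge0$, that $F'\ge1$ on $[\omega,\tau]$, and that $F(\tau)=\delta/2$.

Finally, write $u(2-u)=1-y^2$ with $y=u-1$. For complex $y$,

$$\big(\operatorname{Re}\sqrt{1-y^2}\big)^2=\tfrac12\big(|1-y^2|+1-\operatorname{Re}y^2\big)\le1+(\operatorname{Im}y)^2.$$

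Hence $|q(t)|\le e^{12\Lambda}$ when $|\operatorname{Im}t|\le2\tau$. Integrating vertically from the real axis gives $|F(t)|\le\delta+2\tau K^{12\theta}\le K$. ∎

### S4.5. Rules adapted to $K$

Let $F$ and $\delta$ be as in Lemma S6.

**Step 1: smoothing the distance.** Let $\psi$ be $\eta$ plus the convolution of $\varphi$ with the Gaussian density of covariance $\tau^2I$. Then $\psi$ is periodic and entire, and $|\psi-\varphi|\le C\tau$ on $\mathbb T^d$.

Put $C_1=1+3/c_0$. If

$$|\varphi(x)|\le\delta\quad\text{and}\quad\operatorname{dist}(x,\Sigma)>C_1\delta,\tag{S.11}$$

then $B(x,\delta)$ lies in the set (2.1). The remainder $\varphi(x+y)-\varphi(x)-y\cdot\nabla\varphi(x)$ is bounded in absolute value by $C|y|^2$ for $|y|<\delta$, and by $2|y|$ otherwise. Since $\delta\ge\tau K^\theta$, its Gaussian average is $O(\tau^2)=o(\eta)$. Consequently,

$$\varphi(x)\le\psi(x)\le\varphi(x)+2\eta\qquad\text{whenever (S.11) holds}.\tag{S.12}$$

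**Step 2: the flow time.** Let $0\le\chi_\Sigma\le1$ be a smooth cutoff that equals one within distance $C_1\delta$ of $\Sigma$, vanishes beyond distance $2C_1\delta$, and has $i$th derivatives bounded by $C\delta^{-i}$. It is zero if $\Sigma$ is empty. Define

$$b=b_\delta+\delta\chi_\Sigma,\qquad w=F\circ\psi,\qquad a=b+w.$$

The function $b$ meets the assumptions of Lemma S5, and $\|\nabla^2b\|_p\le C\delta^{-1+1/p}$.

We check (S.6). Clearly $0\le a\le C$. If $\varphi\ge\delta/2$, then $b\ge\varphi$. If $0<\varphi<\delta/2$, then either $\chi_\Sigma=1$ and $b\ge\delta$, or (S.12) applies and gives $w\ge F(\varphi)\ge\varphi-\omega$.

**Step 3: the error inside $D$.** On the part of $D$ within distance $2C_1\delta$ of $\Sigma$, we have $a\le2\delta$. This part has measure at most $C\delta^2$.

On the rest of $D$, we have $b=0$ and $\psi\le\varphi/2+2\eta$. The latter follows from (S.12) if $\varphi\ge-\delta$, and from $|\psi-\varphi|\le C\tau$ otherwise. By (S.1), $\int(1+|\varphi|/\eta)^{-p}\le C\eta$. The monotonicity of $F$ and property 3 now give

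$$\|a\|_{L^p(D)}\le C\big(\eta^{1+1/p}e^{-c\sqrt{\omega/\eta}}+\delta^{1+2/p}\big).\tag{S.13}$$

**Step 4: the spectrum of $w$.** Shifting one coordinate by an imaginary amount of modulus at most $\tau$ multiplies the $L^1$ norm of the Gaussian by at most $e^{1/2}<2$. Since $|\nabla\varphi|\le1$, such a shift changes $\psi$ by at most $2\tau$ from its real value. By property 4, $|w|\le K$ at the shifted point.

Moving the contour in a coordinate for which $|k_i|$ is largest yields $|\hat w(k)|\le Ke^{-\tau|k|_\infty}$. The Fourier partial sum $w_0$ of degree $\lfloor K/2\rfloor$ therefore satisfies

$$\|w-w_0\|_\infty\le CK\sum_{n>K/2}n^{d-1}e^{-\tau n}\le CK^{d+1}e^{-\tau K/2}=CK^{-3}.$$

In particular, $\|w_0\|_\infty\le2\delta$.

**Step 5: conclusion.** Since $0\le w\le\delta$, Taylor's formula and (S.5) give

$$|G(\cdot,a)-W_0-wW_1|\le C\delta^2.$$

Multiplying $w_0$ by a best approximation to $W_1$ of degree $\lfloor K/2\rfloor$, and using Lemma S5, we obtain

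$$E_K(wW_1)\le CK^{-3}+2\delta E_{\lfloor K/2\rfloor}(W_1)\le C(\kappa+\delta^2).$$

We combine this with the estimate for $W_0$ in Lemma S5, and with (S.7) and (S.13):

$$E_K(\tilde v)\le C\Big(\kappa+\eta^{1+1/p}e^{-c\sqrt{\omega/\eta}}+\delta^2+\delta^{1+2/p}+K^{-2}\delta^{-1+1/p}\Big).$$

By property 1, the last three terms are at most

$$K^{-2+10\theta},\qquad K^{-1-2/p+15\theta},\qquad K^{-1-1/p-\theta(1-1/p)},$$

respectively. By the choice of $\theta$, each exponent is strictly below $-1-1/p$. Their sum is thus at most $CK^{-\alpha}\eta^{1+1/p}$ for some $\alpha>0$. Since $\sqrt{\omega/\eta}\le\log K$, we have $K^{-\alpha}\le e^{-\alpha\sqrt{\omega/\eta}}$. Uniformly over $v\in\mathcal V$, it follows that

$$E_K(\tilde v)\le C\big(\kappa+\eta^{1+1/p}e^{-c\sqrt{\omega/\eta}}\big).$$

The copying construction, with $\omega=0$ and $\kappa=K^{-(j+1)/p}$, gives the upper bound in Theorem 3.2. The averaging construction, with $\kappa=0$, gives the upper bound in Theorem 3.3, where we may assume $c_*\le1$. ∎
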